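\documentclass[3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{On short proofs of probabilistic feasibility guarantees for multi-agent optimization under uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Pantazis, Fele and Margellos on uncertain multi-agent programs. The first is an \emph{a posteriori} certificate for the whole feasible set of a program with uncertain constraints. It follows from the classical compression union bound applied to a single point, without any convex geometry. The second is an \emph{a priori} certificate for programs with an uncertain aggregative cost, which depends on the dimension $n$ of one agent's decision and not on the number of agents. Its original proof rests on the support rank and on the exact feasibility theorem of Campi and Garatti. We use neither. After a small random constant is added to each sampled cost, a dimension count shows that no $n+2$ costs are equal at any decision. Exchangeability then yields the binomial bound, and the constants are removed by comparing optimal values. Both theorems are obtained with their original bounds and with no non-degeneracy assumption.
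\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Background}
When many agents share a resource whose price or availability is uncertain, a joint decision often has to be computed from past observations alone. The scenario approach \cite{CC05,CG08} optimizes against $M$ observed scenarios and then bounds the probability that the result fails on a new one. These bounds hold for every distribution of the uncertainty.

Pantazis, Fele and Margellos \cite{PFM} established two such certificates for multi-agent programs. Their Theorem~2 concerns uncertain constraints and applies to all feasible decisions at once. Their Theorem~3 concerns a cost whose uncertain part depends on the sum of the decisions of $N$ agents, each in $\mathbb{R}^n$. It states that the violation probability of the optimizer exceeds $\epsilon$ with probability at most
\begin{equation}\label{eq:beta}
\sum_{j=0}^{n}\binom{M}{j}\epsilon^j(1-\epsilon)^{M-j},
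\end{equation}
whatever the value of $N$. This paper proves both results from first principles.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.3cm}|p{2.7cm}|p{1.8cm}|p{7.4cm}|}
\hline
Object certified & Proof & Degenerate programs & Ingredients, including those of the results invoked\\
\hline
Feasible set & Thm.~2 of \cite{PFM} & Covered & Extreme points; Minkowski--Carath\'eodory theorem; set-valued decisions; union bound\\
\hline
\textbf{Feasible set} & \textbf{Thm.~\ref{thm:set}} & \textbf{Covered} & \textbf{Union bound}\\
\hline\hline
Optimizer & Thm.~3 of \cite{PFM}, through \cite{SFM,CG08} & Covered & Support rank; Helly-type bound on support constraints; moments; ball-solutions; random translation of constraints; limits of solutions\\
\hline
Optimizer & Arguments of \cite{CGC,Cal26a} & Excluded by assumption & Helly-type bound on support constraints; moments\\
\hline
\textbf{Optimizer} & \textbf{Thm.~\ref{thm:cost}} & \textbf{Covered} & \textbf{Dimension count; moments; one monotone limit}\\
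\hline
\end{tabular}
\caption{The proofs of this paper and the earlier routes to the same bounds.}\label{tab}
\end{table}

\subsection{Difficulties to be removed and main contributions}
Both proofs in \cite{PFM} delegate their probabilistic content to earlier theorems.
\begin{enumerate}
\item The certificate for the feasible set is reduced, through extreme points, to Theorem~1 of Campi, Garatti and Ramponi \cite{CGR}.
\item The bound \eqref{eq:beta} is obtained by estimating the support rank of Schildbach, Fagiano and Morari \cite{SFM} and substituting it for the dimension in the theorem of Campi and Garatti \cite{CG08}. That theorem is proved first for fully supported programs. It is then extended by replacing solutions with ``ball-solutions'', and by ``heating and cooling'' the constraints of degenerate programs.
\end{enumerate}
A program is degenerate if its support constraints, those whose individual removal changes the solution, fail to determine the solution. This case is allowed in \cite{PFM}, and it is where the difficulty lies. Calafiore \cite{Cal26b} has shown that, under degeneracy, a bound on the number of scenarios needed to determine the solution does not by itself imply the corresponding classical binomial bound.

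Our contributions, summarised in Table~\ref{tab}, are the following.
\begin{enumerate}
\item We prove the first certificate in one paragraph, for arbitrary constraint sets. The union bound over subsamples is that of Littlestone and Warmuth \cite{LW}, which also underlies \cite{CGR}, and we claim no new probabilistic idea here. The simplification is that one point of large violation probability suffices, so the geometric part of the original proof disappears.
\item We prove \eqref{eq:beta} without introducing support constraints. We add an independent random constant to each sampled cost and observe that $n+2$ costs are then never equal, because $\mathbb{R}^{n+1}$ cannot be mapped smoothly onto a set of positive measure in $\mathbb{R}^{n+2}$. This one observation replaces the support rank, the Helly-type bound and the separate treatment of degenerate programs. The constants have a uniformly small effect on optimal values, so no convergence of solutions has to be proved.
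\end{enumerate}

The closest work to our second proof is that of Car\`e, Garatti and Campi \cite{CGC}. They rank the sampled costs at a min-max solution in $\mathbb{R}^d$ and, under a non-degeneracy assumption, find the exact law of the risks of these costs from the $(d+1)$-th largest onwards. We borrow the ranking from them, and Proposition~\ref{prop} is a version of one marginal of their law. The identification of a risk through its moments is due to \cite{CG08}. Calafiore \cite{Cal10,Cal26a} develops it with auxiliary random labels and, in \cite{Cal26a}, gives the exchangeability computation for abstract rules with a single determining subsample. Measuring violation by an increase of the optimal value also comes from \cite{Cal10}. Perturbing a degenerate program is the strategy of \cite{CG08}, and perturbing right-hand sides is an old device in linear programming. Finally, \cite{Cal26b} reports an extension of \cite{CG08}, by Zhang and Yang, to feasible sets with empty interior. We know it only from that account, in which the bound involves the total number of variables, and have not compared proofs.

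Section~\ref{sec:set} treats uncertain constraints and Section~\ref{sec:cost} treats uncertain costs. The two sections are independent. Section~\ref{sec:ev} illustrates them on electric vehicle charging, and Section~\ref{sec:end} concludes.

\subsection{Notation}
Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb{R}^n$, and $x=(x_1,\dots,x_N)$ ranges over a set $X$. The scenarios $\theta_1,\theta_2,\dots$ are independent, with common law $\mathbb{P}$ on $\Theta$. The first $M$, indexed by $\mathcal{M}=\{1,\dots,M\}$, form the multi-sample, whose law is $\mathbb{P}^M$. We write $\Pr$ and $\mathbb{E}$ when further random variables are involved. As in \cite{PFM}, measurability of the events under consideration is taken for granted.

\section{Programs with uncertain constraints}\label{sec:set}

\subsection{The general case}
Each $\theta\in\Theta$ specifies a constraint set $X_\theta$. For $I\subseteq\mathcal{M}$ let
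\[
C_I=X\cap\bigcap_{m\in I}X_{\theta_m}.
\]
The scenario program minimizes an arbitrary cost over $C_{\mathcal{M}}$. In \cite{PFM}, $X$ is compact and convex, the sets $X_\theta$ are closed and convex, and $C_{\mathcal{M}}$ has non-empty interior. Theorem~\ref{thm:set} needs none of these conditions.

\begin{definition}
The violation probabilities of a point $x$ and of a set $C$ are
\[
V(x)=\mathbb{P}\{\theta: x\notin X_\theta\},\qquad \mathbb{V}(C)=\sup_{x\in C}V(x),
\]
with $\mathbb{V}(\emptyset)=0$. A set $I\subseteq\mathcal{M}$ is a \emph{support subsample} if $C_I=C_{\mathcal{M}}$. The least cardinality of a support subsample is denoted by $k^*$.
\end{definition}

\begin{thm}[Theorem 2 of \cite{PFM}]\label{thm:set}
Let $\beta\in(0,1)$ and let $\epsilon:\{0,\dots,M\}\to[0,1]$ satisfy
\[
\epsilon(M)=1,\qquad \sum_{k=0}^{M-1}\binom{M}{k}(1-\epsilon(k))^{M-k}=\beta .
\]
With probability at least $1-\beta$, we have $\mathbb{V}(C_{\mathcal{M}})\le\epsilon(|I|)$ for every support subsample $I$. In particular,
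\[
\mathbb{P}^M\{\mathbb{V}(C_{\mathcal{M}})>\epsilon(k^*)\}\le\beta .
\]
\end{thm}

\begin{proof}
Fix $I$ with $|I|=k<M$, and condition on $(\theta_m)_{m\in I}$, which fixes $C_I$. If $\mathbb{V}(C_I)>\epsilon(k)$, pick $x\in C_I$ with $V(x)>\epsilon(k)$. The equality $C_I=C_{\mathcal{M}}$ requires this fixed point to satisfy the other $M-k$ constraints, which has probability $(1-V(x))^{M-k}$. Hence
\[
\mathbb{P}^M\{C_I=C_{\mathcal{M}}\text{ and }\mathbb{V}(C_I)>\epsilon(k)\}\le(1-\epsilon(k))^{M-k}.
\]
For $I=\mathcal{M}$ the event is empty, since $\epsilon(M)=1$. Summing over $I$ gives $\beta$.
\end{proof}

The point $x$ serves only to bound an inner integral in Fubini's theorem, so it need not be chosen measurably.

\begin{remark}
In \cite{PFM}, $k^*$ is also identified with two other counts, which can differ from it. The first is the size of the set $I$ of indices $m$ for which the boundary of $X_{\theta_m}$ meets $C_{\mathcal{M}}$. Under the conditions of \cite{PFM}, $C_{\mathcal{M}}$ is non-empty, closed and relatively open in the convex set $C_I$. Thus $C_I=C_{\mathcal{M}}$, and Theorem~\ref{thm:set} covers this count too.

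The second is the number of scenarios whose individual removal enlarges $C_{\mathcal{M}}$. It equals $k^*$ when these scenarios form a support subsample, and it cannot be used in general. Take $X=[0,3]$, let $X_\theta$ be $[0,2]$ or $[1,3]$ with equal probabilities, and set $M=2$, $\epsilon(0)=0.4$, $\epsilon(1)=1$, so that $\beta=0.36$. With probability $1/2$ the two scenarios agree. The count is then zero, while $\mathbb{V}(C_{\mathcal{M}})=1/2>\epsilon(0)$.
\end{remark}

\subsection{The polytopic case}
For affine constraints the certificate can be read from the facets, as in Corollary~1 of \cite{PFM}.

\begin{cor}
Let $X$ be a polytope, let each $X_\theta$ be a closed half-space, and suppose that $C_{\mathcal{M}}$ always has non-empty interior. Let $F$ be the number of facets of $C_{\mathcal{M}}$ not contained in the boundary of $X$. With $\beta$ and $\epsilon$ as in Theorem~\ref{thm:set}, with probability at least $1-\beta$ we have $\mathbb{V}(C_{\mathcal{M}})\le\epsilon(k)$ for all $F\le k\le M$.
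\end{cor}

\begin{proof}
A full-dimensional polytope is cut out by one inequality per facet. Keeping one scenario for each of the $F$ facets therefore gives a support subsample, and so does every larger subset of $\mathcal{M}$ containing it.
\end{proof}

\section{Programs with an uncertain aggregative cost}\label{sec:cost}

\subsection{The program and its perturbation}
We now consider the scenario program
\begin{equation}\label{eq:program}
\min_{x\in X,\ \gamma\in\mathbb{R}}\ f(x)+\gamma
\quad\text{subject to}\quad g(x,\theta_m)\le\gamma,\quad m\in\mathcal{M},
\end{equation}
under Assumptions 3 and 4 of \cite{PFM}, which we restate.

\begin{assumption}\label{as:cost}
The set $X\subset\mathbb{R}^{nN}$ is non-empty, compact and convex, and $f:X\to\mathbb{R}$ is convex. Moreover $g(x,\theta)=q(\sigma(x),\theta)$, where
\[
\sigma(x)=\sum_{i=1}^N x_i\in\mathbb{R}^n,\qquad q(s,\theta)=s^T\bigl(A(\theta)s+b(\theta)\bigr),
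\]
with $b(\theta)\in\mathbb{R}^n$ and $A(\theta)\in\mathbb{R}^{n\times n}$ symmetric and positive semi-definite.
\end{assumption}

\begin{assumption}\label{as:unique}
For every multi-sample, \eqref{eq:program} has exactly one optimal solution $(x^*,\gamma^*)$.
\end{assumption}

The optimal value for the first $K$ scenarios is
\[
v_K=\inf_{x\in X}\Bigl(f(x)+\max_{m\le K}g(x,\theta_m)\Bigr).
\]
Let $\bar f$ be the lower semicontinuous hull of $f$, which is $f$ itself if $f$ is continuous. The hull of a proper convex function is proper and convex \cite[Theorem~7.4]{Roc}, so $\bar f$ is finite and convex on $X$. Since $g(\cdot,\theta)$ is continuous, replacing $f$ by $\bar f$ does not change $v_K$.

Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of the scenarios. Fix $\delta>0$ and define the perturbed costs
\[
c_m(x)=\bar f(x)+g(x,\theta_m)+\delta\bigl(\|x\|^2+U_m\bigr),
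\qquad \Phi_K(x)=\max_{m\le K}c_m(x).
\]
The function $\Phi_K$ is lower semicontinuous and strictly convex, so it has a unique minimizer $z_K$ on $X$. With $\kappa=1+\max_{x\in X}\|x\|^2$, we have
\begin{equation}\label{eq:values}
v_K\le\Phi_K(z_K)\le v_K+\kappa\delta .
\end{equation}

\begin{definition}
At a point $x\in X$, rank the indices $m$ by decreasing $c_m(x)$, breaking ties by decreasing $U_m$. An index $m>M$ is \emph{dominated at $x$} if at least $n+1$ indices of $\mathcal{M}$ rank above it at $x$.
\end{definition}

The $U_m$ are almost surely distinct, so the ranking is strict at every $x$.

\subsection{Agent independent guarantees}
We first compute an exact law for the perturbed program. The proof uses two textbook facts: the image of a $C^1$ map $\mathbb{R}^{n+1}\to\mathbb{R}^{n+2}$ has Lebesgue measure zero, and a probability law on $[0,1]$ is determined by its moments.

\begin{proposition}\label{prop}
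Let Assumption~\ref{as:cost} hold and let $M\ge n+1$. Let $T$ be the conditional probability, given $(\theta_m,U_m)_{m\in\mathcal{M}}$, that the index $M+1$ is dominated at $z_M$. Then $T$ has the same law as $W$, the $(n+1)$-th largest of $U_1,\dots,U_M$.
\end{proposition}

\begin{proof}
\emph{Almost surely, there is no $x\in X$ at which $n+2$ of the costs $c_m(x)$ are equal.} Indeed, suppose that the costs indexed by a set $I$ of size $n+2$ agree at $x$. Then $q(\sigma(x),\theta_m)+\delta U_m$ has the same value for all $m\in I$. So $(\delta U_m)_{m\in I}$ lies in the image of the polynomial map
\[
\mathbb{R}^n\times\mathbb{R}\to\mathbb{R}^{n+2},\qquad
(s,t)\mapsto\bigl(t-q(s,\theta_m)\bigr)_{m\in I}.
\]
Given the scenarios, this image is a fixed null set, while $(\delta U_m)_{m\in I}$ has a density. There are countably many sets $I$, and the claim follows.

Fix $K>M$. Let $D$ be the set of points of $X$ at which all of $M+1,\dots,K$ are dominated. Equivalently, $x\in D$ if the top $n+1$ indices of $\{1,\dots,K\}$ at $x$ lie in $\mathcal{M}$. At $x\in D$, none of $M+1,\dots,K$ attains the maximum $\Phi_K(x)$, since the $n+1$ indices above it would attain it too, giving $n+2$ equal costs. The differences $c_m-c_{m'}$ are continuous, so $\Phi_K=\Phi_M$ on a neighbourhood of $x$ in $X$. Local minima of convex functions are global, and hence $x$ minimizes $\Phi_K$ if and only if it minimizes $\Phi_M$. Thus, almost surely,
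\begin{equation}\label{eq:key}
z_M\in D\iff z_K\in D .
\end{equation}

We compute the probability of each side. Given the first $M$ pairs $(\theta_m,U_m)$, the later indices are dominated at $z_M$ independently, each with probability $T$. On the other hand, $z_K$ is a symmetric function of the first $K$ pairs, so the top $n+1$ indices at $z_K$ form a uniformly distributed $(n+1)$-subset of $\{1,\dots,K\}$. Therefore
\[
\mathbb{E}\bigl[T^{K-M}\bigr]=\binom{M}{n+1}\Big/\binom{K}{n+1}.
\]
The right-hand side is also the probability that the $n+1$ largest of $U_1,\dots,U_K$ have their indices in $\mathcal{M}$, which is $\mathbb{E}[W^{K-M}]$. Since $K>M$ was arbitrary, $T$ and $W$ have the same moments, and hence the same law.
\end{proof}

It remains to let $\delta$ tend to zero.

\begin{thm}[Theorem 3 of \cite{PFM}]\label{thm:cost}
Under Assumptions~\ref{as:cost} and~\ref{as:unique}, for every $\epsilon\in(0,1)$,
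\[
\mathbb{P}^M\Bigl\{\mathbb{P}\{\theta: g(x^*,\theta)>\gamma^*\}>\epsilon\Bigr\}\le\beta,
\qquad\text{where }\ \beta=\sum_{j=0}^{n}\binom{M}{j}\epsilon^j(1-\epsilon)^{M-j}.
\]
\end{thm}

\begin{proof}
If $M\le n$ then $\beta=1$, so let $M\ge n+1$. For $\delta\ge0$ put
\[
R_\delta=\Pr\{v_{M+1}>v_M+\kappa\delta\mid\theta_1,\dots,\theta_M\}.
\]
Let $\delta>0$. If $M+1$ is dominated at $z_M$, then by \eqref{eq:values}
\[
v_{M+1}\le\Phi_{M+1}(z_M)=\Phi_M(z_M)\le v_M+\kappa\delta .
\]
The values $v_K$ do not involve the $U_m$, so $R_\delta\le1-T$ almost surely. Proposition~\ref{prop} gives
\[
\mathbb{P}^M\{R_\delta>\epsilon\}\le\Pr\{W<1-\epsilon\}=\beta,
\]
because $W<1-\epsilon$ means that at most $n$ of $U_1,\dots,U_M$ fall in $[1-\epsilon,1]$. As $\delta\downarrow0$, $R_\delta$ increases to $R_0$, and the events $\{R_\delta>\epsilon\}$ increase to $\{R_0>\epsilon\}$. Hence $\mathbb{P}^M\{R_0>\epsilon\}\le\beta$.

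Finally, if $v_{M+1}=v_M$, an optimal solution for $M+1$ scenarios is also optimal for the first $M$. By uniqueness it is $(x^*,\gamma^*)$, and so $g(x^*,\theta_{M+1})\le\gamma^*$. A violation therefore forces $v_{M+1}>v_M$, which gives $\mathbb{P}\{\theta: g(x^*,\theta)>\gamma^*\}\le R_0$.
\end{proof}

The guarantee on the cost, Corollary~2 of \cite{PFM}, follows at once.

\begin{cor}
Let $J(x)=f(x)+\max_{m\in\mathcal{M}}g(x,\theta_m)$, and let $J^+$ be the same function with a further scenario $\theta$ included in the maximum. In the setting of Theorem~\ref{thm:cost},
\[
\mathbb{P}^M\bigl\{\mathbb{P}\{\theta: J^+(x^*)>J(x^*)\}>\epsilon\bigr\}\le\beta .
\]
\end{cor}

\begin{proof}
Since $\gamma^*=\max_{m\in\mathcal{M}}g(x^*,\theta_m)$, we have $J^+(x^*)>J(x^*)$ exactly when $g(x^*,\theta)>\gamma^*$.
\end{proof}

\begin{remark}
We have read Assumption~\ref{as:unique} as applying to multi-samples of every size, as in \cite{CG08}. The theorem also holds if it is imposed only at the given size $M\ge n+1$. At size $M+1$ we used only that $v_{M+1}$ is attained, which is automatic if $f$ is lower semicontinuous. For other $f$, consider the $M+1$ convex sets
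\[
\sigma\bigl(\{x\in X: f(x)+g(x,\theta_m)\le v_{M+1}\}\bigr)\subseteq\mathbb{R}^n,\qquad m\le M+1.
\]
Any $M$ of them meet, by the assumption at size $M$. By Helly's theorem (finitely many convex sets in $\mathbb{R}^n$ meet if every $n+1$ of them do), they have a common point $s$. Choose a preimage of $s$ in each of the $M+1$ sublevel sets. The one with the least value of $f$ attains $v_{M+1}$.
\end{remark}

\section{Illustration on electric vehicle charging}\label{sec:ev}
The charging models of \cite{PFM} have $N$ vehicles and $n$ time slots. In the first model, a scenario specifies for each vehicle a lower and an upper charging rate in every slot, together with a total energy demand. These are $N(2n+1)$ inequalities in which only the right-hand sides are random. Keeping a most restrictive scenario for each inequality gives a support subsample. For $M\ge N(2n+1)$ it can be enlarged to exactly that size, and Theorem~\ref{thm:set} certifies every feasible schedule at level $\epsilon(N(2n+1))$.

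In the second model the constraints are deterministic and the uncertain part of the price is $A(\theta)\sigma(x)+b(\theta)$. This model shows why the perturbation is needed. Suppose that $\theta$ selects one of finitely many tariffs, each with positive probability. With probability tending to one as $M$ grows, every tariff is observed at least $n+2$ times. Then at least $n+2$ sampled costs attain the maximum at every schedule, and no scenario is a support constraint. Arguments that assume non-degeneracy do not cover this situation. The constants $\delta U_m$ separate the repeated tariffs, so the proof of Theorem~\ref{thm:cost} treats it like any other.

\section{Concluding remarks}\label{sec:end}
Both main theorems of \cite{PFM} can be proved without invoking any result of scenario theory. The certificate for the feasible set needs one point and a union bound. The agent independent certificate needs a dimension count, the equivalence \eqref{eq:key} and a monotone limit. The number of agents drops out because the differences between sampled costs are functions of $n$ variables.

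The quadratic form of the cost plays no real role. The proof applies unchanged to any linear map $\sigma$ into $\mathbb{R}^n$ and any finite convex functions $q(\cdot,\theta)$ on $\mathbb{R}^n$, since such functions are locally Lipschitz and locally Lipschitz images of $\mathbb{R}^{n+1}$ in $\mathbb{R}^{n+2}$ are still null. We have not tried to improve the bounds themselves. Sharper \emph{a posteriori} levels than those of Theorem~\ref{thm:set} are given in \cite{Cal26b}.

\end{document}
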